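# Transition Functions and the Initial Conditions Problem in Dynamic Random Effects Logit and Probit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic random effects models are usually estimated with an auxiliary model for the first observation, and are generally inconsistent if that model is wrong. We ask when it can be dropped. For binary, multinomial and vector autoregressive logit models, we obtain moment restrictions that hold however the initial state depends on the regressors and the individual effects. With one exogenous large-support regressor per index, three waves identify the dynamics and the distribution of heterogeneity. With normal effects and a sufficiently wide regressor support, a fixed GMM estimator converges at rate $\sqrt N$ uniformly over all initial conditions. In the binary logit model, a fourth wave accommodates individual-specific state dependence. The probit model behaves differently. With nonzero state dependence and bounded regressors whose indices have a bounded density, the minimax rate is polynomially slower than $\sqrt N$ in every panel of fixed length. This holds even if the distribution of the effects is known and the same model generated the presample.

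## 1 Introduction

Panel surveys rarely observe a process from its beginning. The first recorded outcome therefore reflects both the unobserved attributes of the individual and regressors from before the sample. This is the *initial conditions problem* of Heckman (1981). It arises even in a random effects model, where the attributes are independent of the regressors and their distribution is known. Heckman proposed to approximate the distribution of the first outcome given the effect, and Wooldridge (2005) to specify that of the effect given the first outcome. Both remedies add an assumption that the economic model does not supply. Honoré and Tamer (2006) dropped this assumption and found numerically that point identification fails in several short probit designs.

A separate literature avoids the problem by treating the effects as fixed. For logit models, Honoré and Kyriazidou (2000), Kitazawa (2022), Honoré and Weidner (2025), Dobronyi et al. (2021), Dano (2023) and Dano, Honoré and Weidner (2026) obtain restrictions that are free of the effects. Their moment equalities require four waves. They eliminate time-invariant regressors along with the effects, and leave the distribution of heterogeneity unidentified. Some average effects are identified (Aguirregabiria and Carro, 2021; Dano, 2023). However, Dano (2023) conjectures that in vector autoregressions the average effect of one outcome on another is not.

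This paper asks whether a random effects model can be estimated in full, at the parametric rate, with no model for the initial condition. We show that the answer depends on the distribution of the errors.

For logit errors the answer is positive. Our starting point is the *transition functions* of Dano (2023), which in the binary case go back to Kitazawa (2022). Their conditional means do not involve the initial state. We can therefore average over that state without knowing its distribution, and obtain restrictions that involve only the marginal distribution of the effects. Given one exogenous large-support regressor per index, three waves identify this distribution and the dynamics in binary, multinomial and vector autoregressive models (Theorem 1). With normal effects and a sufficiently wide support, one finite set of moments delivers a mean squared error of order $1/N$, uniformly over all initial conditions (Theorem 2). A new four-wave function extends both results to binary models with individual-specific state dependence (Theorem 3), a case that Dano (2023) excludes.

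For probit errors the answer is negative in every panel of fixed length (Theorem 4). Suppose that state dependence is nonzero and that the regressors are bounded, with indices that have a bounded density. Then the minimax rate for each coefficient is polynomially slower than $\sqrt N$. It does not help to know the distribution of the effects, to know that the same equation generated the presample, or to impose any finite order of smoothness. With three waves and no smoothness, the rate is at best $N^{1/3}$. The polynomial loss also occurs for complementary log-log and Student links. Chamberlain (2010) showed that the logistic distribution is special for the incidental parameters problem in a static two-period model. Here a similar divide appears although the distribution of the effects is known.

Section 2 presents the setting and Section 3 outlines the approach. Section 4 treats logit models and Section 5 the other links. Section 6 concludes. Proofs are in the Appendix.

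## 2 Setting, assumptions and objective

We observe an i.i.d. sample of size $N$ of outcomes $(Y_0,\ldots,Y_T)$ and strictly exogenous regressors $X$, and omit the individual subscript. Three waves correspond to $T=2$. The effect $A\in\mathbb R^M$ is unobserved. In the logit models, $Y_t$ takes values in a set $\mathcal Y\subset\mathbb R^M$ and

$$
P(Y_t=k\mid Y_0,\ldots,Y_{t-1},X,A)=K_k(\Gamma Y_{t-1}+z_t+A),\qquad K_k(v)=\frac{e^{k'v}}{\sum_{j\in\mathcal Y}e^{j'v}}. \tag{1}
$$

The choice $\mathcal Y=\{0,1\}^M$ gives the VAR(1) logit model. Taking $\mathcal Y$ to consist of zero and the unit vectors gives the multinomial model. For $M=1$ both reduce to the binary model, in which we write $\gamma$ for $\Gamma$ and $\Lambda$ for the logistic distribution function. The index is

$$
z_t=\operatorname{diag}(\beta)W_t+R_tb ,
$$

where $W_t\in\mathbb R^M$ contains one regressor per index. The matrix $R_t$ contains the remaining regressors, which may include constants, time dummies and time-invariant characteristics. We write $X=(W,R)$ for their values in all periods and $\theta=(\Gamma,\beta,b)$. True values carry a subscript zero, and $z_{0t}$ is the true index.

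The initial condition is the function

$$
q(l\mid x,a)=P(Y_0=l\mid X=x,A=a).
$$

In Section 4 it is any measurable function with values in the simplex. In particular it may depend on all the sample regressors, as it generally will when these are correlated with presample regressors.

**Assumption 1.** $A$ is independent of $W$ given $R$, with conditional distribution $F_0(\cdot\mid R)$.

The usual random effects assumption, that $A$ is independent of $X$, is a special case. Assumption 1 does not condition on any lagged outcome, in contrast to the special regressor assumption of Honoré and Lewbel (2002).

Our objective is to recover $\theta_0$ and $F_0$. Together they determine every average transition probability $\int K_k(\Gamma_0l+z+a)\,dF_0(a\mid R)$, and hence average marginal effects and their multiperiod analogs.

## 3 Outline of the approach

Fix the regressors and the parameter. We call a function $f$ of $(Y_0,\ldots,Y_T)$ *invariant* if

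$$
\mathbb E[f\mid Y_0=l,X=x,A=a]=h(a)\quad\text{for all } l\text{ and }a ,
$$

for some function $h$. In that case Assumption 1 gives $\mathbb E[f\mid X]=\int h\,dF_0(\cdot\mid R)$ whatever $q$ may be.

Functional differencing (Bonhomme, 2012) looks for functions with $h=0$. Invariance asks for less, and the additional functions carry the information about $F_0$. Conversely, if only constants are invariant, a small change in $\theta$ can be offset by a change in $q$. Section 4 exploits the first observation and Section 5 the second.

## 4 Logit models

### 4.1 Moment restrictions

For $k\in\mathcal Y$, let

$$
\phi^k_\theta=\mathbb 1\{Y_1=k\}\exp\{(Y_2-k)'[\Gamma(Y_0-k)+z_1-z_2]\},\qquad H_k(v;F)=\int K_k(v+a)\,dF(a).
$$

The $\phi^k_\theta$ are the transition functions of Dano (2023, Sections 4.1, 5.1 and 5.2), written in a common notation. The first statement below is his.

**Lemma 1.** *In model (1), $\mathbb E[\phi^k_{\theta_0}\mid Y_0,X,A]=K_k(\Gamma_0k+z_{02}+A)$. Hence, under Assumption 1 and for every $q$, the restrictions*

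$$
\mathbb E[\phi^k_\theta\mid X]=H_k\big(\Gamma k+z_2;F(\cdot\mid R)\big),\qquad k\in\mathcal Y, \tag{2}
$$

*hold at $(\theta,F)=(\theta_0,F_0)$.*

Shifting the dates gives transition functions for the later periods. In the binary model these are the only invariant functions beyond those already available with fixed effects.

**Proposition 1.** *Consider the binary logit model with $T\ge1$, and suppose that the $2T$ numbers $z_t,\ z_t+\gamma$ are distinct. A function is invariant if and only if it is the sum of a constant, a linear combination of the $2(T-1)$ transition functions, and a function with mean zero given $(Y_0,X,A)$.*

### 4.2 Identification

The validity of (2) does not imply identification. At a false parameter value its left side depends on $q$, which can vary freely with $x$. We rule out false solutions for every $q$ under the following condition.

**Assumption 2.** Every coordinate of $\beta_0$ is nonzero, and given $R$ the vector $W$ has an everywhere positive Lebesgue density.

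**Theorem 1.** *Consider model (1) with $T=2$, Assumption 1 and any initial condition $q$.*

*(a) Suppose that Assumption 2 holds and that $(\theta,F)$ satisfies (2). Then $\Gamma=\Gamma_0$, $\beta=\beta_0$ and $(R_2-R_1)(b-b_0)=0$ almost surely. Given $R$, the distribution of $A+R_2b$ under $F$ equals that of $A+R_2b_0$ under $F_0$. If $F$ and $F_0$ do not depend on $R$ and share a location normalization, then also $R_t(b-b_0)=0$ for $t=1,2$.*

*(b) Suppose instead that $\Gamma_0$, $\beta_0$ and $(R_2-R_1)b_0$ are known, and that the support of $W_2$ given $R$ has nonempty interior. Then the distribution of $A+R_2b_0$ given $R$ is identified.*

Part (a) identifies the average probabilities of switching states as well as those of staying. In the drug use application of Dano (2023), these determine the average effect of marijuana use on later use of hard drugs. Part (b) shows that large support is unnecessary once the common parameters are available, for instance from a fixed effects estimator with a fourth wave.

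### 4.3 Estimation

We now take the specification most common in applications.

**Assumption 3.** (i) $A\sim\mathcal N(0,\Sigma_0)$ is independent of $X$. (ii) $R$ is bounded and $\mathbb E[R_1'R_1+R_2'R_2]$ is nonsingular. (iii) $\vartheta=(\theta,\Sigma)$ ranges over a compact convex set $\Theta$ on which $\Sigma$ is positive definite and every coordinate of $\beta$ is nonzero.

Let $m_\vartheta$ be the vector with entries $\phi^k_\theta-H_k(\Gamma k+z_2;\mathcal N(0,\Sigma))$. Let $g(X)$ list the monomials in $X$ of degree at most $J$, each multiplied by $\mathbb 1\{\|W\|_\infty\le L\}$. Define

$$
\hat\vartheta\in\arg\min_{\vartheta\in\Theta}\Big\|\frac1N\sum_{i=1}^Ng(X_i)\otimes m_{\vartheta,i}\Big\|.
$$

**Theorem 2.** *Consider model (1) with $T=2$ under Assumption 3. There is a finite $L$, depending only on $\Theta$ and the distribution of $R$, with the following property. Fix any distribution of $X$ in which $W$ given $R$ has a density that is positive on $\{\|W\|_\infty\le L\}$. For every sufficiently large $J$ there is $C<\infty$ such that*

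$$
\sup_{\vartheta_0\in\Theta}\ \sup_q\ \mathbb E\|\hat\vartheta-\vartheta_0\|^2\le\frac CN\qquad\text{for all }N .
$$

*For each $q$ and each interior $\vartheta_0$, $\sqrt N(\hat\vartheta-\vartheta_0)$ is asymptotically normal with mean zero.*

Average transition probabilities at a given regressor value are Lipschitz in $\vartheta$, so their plug-in estimators satisfy the same bound. The proof of Theorem 1 sends regressors to infinity, but the estimator does not: $L$ and $J$ stay fixed as $N$ grows and do not depend on $q$. They come from a compactness argument, and we do not provide numerical values for them.

### 4.4 Heterogeneous state dependence

Consider the binary model

$$
P(Y_t=1\mid Y_0,\ldots,Y_{t-1},X,A,B)=\Lambda(BY_{t-1}+z_t+A), \tag{3}
$$

in which the state dependence $B$ is individual-specific, $\theta=(\beta,b)$, and $q$ may depend on $(X,A,B)$. The functions $\phi^k_\theta$ are unavailable because they contain the lag coefficient. With a fourth wave we can replace them by

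$$
\begin{aligned}
\psi_\theta={}&(1-Y_0)\,Y_1(1-Y_2)\,e^{(1-Y_3)(z_3-z_1)}\\
&+Y_0\big[(1-Y_1)Y_2+(1-e^{z_2-z_3})(1-Y_1)(1-Y_2)Y_3+(1-e^{z_2-z_1})Y_1(1-Y_2)Y_3\big].
\end{aligned}
$$

**Theorem 3.** *Consider model (3) with $T=3$ and any initial condition.*

*(a) $\mathbb E[\psi_{\theta_0}\mid Y_0,X,A,B]=\Lambda(A+z_{03})\,\Lambda(-A-B-z_{02})$.*

*(b) If $(A,B)$ is independent of $W$ given $R$ and Assumption 2 holds, then $\beta_0$ and the joint distribution of $(A+R_2b_0,B)$ given $R$ are identified.*

*(c) Let $(A,B)$ be jointly normal and independent of $X$, with $\mathbb E[A]=0$. Let $R$ be bounded with $\mathbb E[R_3'R_3]$ nonsingular. Let $\vartheta$ collect $\theta$, $\mathbb E[B]$ and the covariance matrix, and satisfy Assumption 3(iii). Then the conclusions of Theorem 2 hold for the moment function*

$$
m_\vartheta=\psi_\theta-\mathbb E_\vartheta[\Lambda(A+z_3)\Lambda(-A-B-z_2)\mid X].
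$$

Part (b) identifies, for example, the share of the population with positive state dependence.

## 5 Probit and other links

We now consider the binary model

$$
P(Y_t=1\mid Y_0,\ldots,Y_{t-1},X,A)=G(\gamma Y_{t-1}+z_t+A),\qquad z_t=X_t'b,\quad\theta=(\gamma,b). \tag{4}
$$

The effect is independent of the regressors. Its distribution $F$ is *known*, and the support of $F$ has a finite accumulation point. Heckman's (1981) model has $G=\Phi$ and $F$ normal.

To strengthen the lower bound, we allow only initial conditions produced by the model itself. The process starts in state 0 at a known date $-S$, with $S\ge1$, and follows (4) from then on. The presample indices $\zeta=(z_{1-S},\ldots,z_0)$ are unobserved, and $(\zeta,X)$ is independent of $A$. If $\mu(\zeta\mid x)$ is their conditional density, then

$$
q(1\mid x,a)=\int Q_\gamma(a,\zeta)\,\mu(\zeta\mid x)\,d\zeta,\qquad Q_\gamma(a,\zeta)=P(Y_0=1\mid A=a,\zeta).
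$$

The only unknowns are $\theta$ and $\mu$. For an integer $s\ge0$, let $\|\mu\|_s=\max_{|\alpha|\le s}\sup_x\int|\partial_x^\alpha\mu(\zeta\mid x)|\,d\zeta$, where $x$ ranges over a ball containing the support of $X$.

**Assumption 4.** $\gamma_0\ne0$ and $X$ is bounded. The true density satisfies $\|\mu_0\|_s<\infty$ and is bounded away from zero, uniformly in $x$, for $\zeta$ in some ball $\mathcal Z$.

**Theorem 4.** *Consider model (4) with any $T\ge1$ under Assumption 4, and fix $\delta>0$.*

*(a) Let $G$ be the normal, the complementary log-log or a Student distribution function. Suppose that $(z_{01},\ldots,z_{0T})$ has a bounded density. There are $\nu>0$ and $c>0$ such that, for every coordinate $j$ and all large $N$,*

$$
\inf_{\hat\theta}\ \sup_{\|\theta-\theta_0\|\le\delta,\ \|\mu-\mu_0\|_s\le\delta}P_{\theta,\mu}\Big(|\hat\theta_j-\theta_j|\ge cN^{-1/(2+\nu)}\Big)\ge\frac14 .
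$$

*(b) If $G=\Phi$, $T=2$ and $s=0$, then (a) holds with $\nu=1$.*

*(c) Let $G=\Phi$. In place of the density condition, suppose that the $2T$ numbers $z_{0t},\ z_{0t}+\gamma_0$ are distinct at every point of the support of $X$. Then every $\theta$ in a neighborhood of $\theta_0$ generates the true distribution of the data, for some $\mu$ with $\|\mu-\mu_0\|_s\le\delta$.*

Theorems 2 and 4(a) apply to common designs, for example normal effects with $W$ uniform on a large cube. On such a design, three waves give a uniform $\sqrt N$ rate for the logit model, and no fixed number of waves does so for the probit model.

**Remark 1 (Time effects).** Part (c) covers models whose only regressors are time dummies or a trend, provided the indices are distinct. These are the specifications that Honoré and Tamer (2006) examined numerically. Kitazawa (2026) shows that five waves identify their fixed effects logit versions under a rank condition. The probit versions remain unidentified at every panel length, even with $F$ known.

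**Remark 2 (The cube root is attained).** Let $G=\Phi$ and $T=2$, and let $f_*$ be the indicator that the history is $(0,1,0)$ or $(1,0,1)$. For every $q$,

$$
\mathbb E[f_*\mid X]=\int\Phi(a+z_1)\Phi(-a-z_1-\gamma)\,dF(a)+O(|z_2-z_1|).
$$

The integral has a strictly negative derivative in $\gamma$. Suppose that $b$ is known, that $\gamma$ lies in a compact interval, and that $P(|z_2-z_1|\le h)\ge ch$ for small $h$. Matching the average of $f_*$ on $\{|z_2-z_1|\le h\}$ then estimates $\gamma$ with error $O_p(h+(Nh)^{-1/2})$. This is $O_p(N^{-1/3})$ at $h=N^{-1/3}$. The lower bound for $\gamma$ is proved with $b$ held fixed, so the rate is exact in this case.

**Remark 3 (Two waves are not enough for logit).** When $T=1$ and $\gamma\neq0$, Proposition 1 says that only constants are invariant. The proof of (c) then applies to $G=\Lambda$. With bounded regressors, three waves are therefore the minimum for the binary case of Theorem 2.

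## 6 Conclusion

In dynamic random effects logit models with enough exogenous variation, the initial condition need not be modeled. Transition functions remove it and keep the information on heterogeneity that counterfactuals require. In the probit model with bounded regressors, under the conditions of Theorem 4, a uniform parametric rate requires more than finite-order smoothness of the presample distribution.

Two questions remain open. We have not characterized all the links that admit nonconstant invariant functions, and we have not determined the exact probit rate beyond three waves.

# Appendix

## A Deconvolution

**Lemma 2.** *Let $\sigma$ be a finite signed measure on $\mathbb R^M$ and let $k\in\mathcal Y$. The function $H_k(\cdot\,;\sigma)$ is real analytic. If it vanishes on a nonempty open set, then $\sigma=0$.*

*Proof.* If $|\operatorname{Im}v_m|<\pi/(4M)$ for all $m$, every term $e^{j'v}$ has argument in $(-\pi/4,\pi/4)$. On this set $K_k$ is therefore holomorphic and bounded by $\sqrt2$. Analyticity follows, so vanishing on an open set implies vanishing everywhere.

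We can write $K_k(v)=P(\xi\le C_kv)$ with $C_k$ invertible. In the VAR model, $C_k=\operatorname{diag}(2k_m-1)$ and $\xi$ has independent logistic coordinates. In the multinomial model, $C_kv=((k-j)'v)_{j\ne k}$ and $\xi=(\epsilon_j-\epsilon_k)_{j\ne k}$ with independent extreme value $\epsilon_j$. In both cases the characteristic function of $\xi$ is a product of gamma functions and has no zeros.

Now $H_k(v;\sigma)$ is the distribution function, at $C_kv$, of the convolution of the law of $\xi$ with the image of $\sigma$ under $a\mapsto-C_ka$. If it vanishes, so does the convolution. Taking Fourier transforms gives $\sigma=0$. ∎

## B Proofs of Lemma 1 and Proposition 1

Write $\pi_k=K_k(\Gamma_0k+z_{02}+A)$, $p_{j|l}=K_j(\Gamma_0l+z_{01}+A)$ and $d_t=z_t-z_{0t}$. By (1),

$$
p_{k|l}\,K_j(\Gamma_0k+z_{02}+A)\,e^{(j-k)'[\Gamma_0(l-k)+z_{01}-z_{02}]}=\pi_k\,p_{j|l}.
$$

Summing over the value $j$ of $Y_2$ gives, for any $\theta$,

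$$
\mathbb E[\phi^k_\theta\mid Y_0=l,X,A]=\pi_k\sum_jp_{j|l}\,e^{(j-k)'e_{kl}},\qquad e_{kl}=(\Gamma-\Gamma_0)(l-k)+d_1-d_2. \tag{5}
$$

At $\theta_0$ the right side is $\pi_k$. Iterated expectations and Assumption 1 then prove Lemma 1.

In Proposition 1, sufficiency follows from Lemma 1. For necessity, note that $\mathbb E[f\mid Y_0=l,X=x,A=a]$ is a rational function of $u=e^a$ that is bounded at infinity. Its poles are simple and lie among $-e^{-z_1-\gamma l}$ and the points $-e^{-z_t-\gamma k}$ with $t\ge2$ and $k\in\{0,1\}$.

If $f$ is invariant, the functions for $l=0$ and $l=1$ coincide, so neither has a pole belonging to period 1. By partial fractions, their common value is a constant plus a linear combination of the staying probabilities of periods $2,\ldots,T$. Subtract from $f$ that constant and the same combination of transition functions. The remainder has mean zero given $(Y_0,X,A)$. ∎

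## C Proof of Theorem 1

We condition on $R$. In part (a), (2) holds for Lebesgue-almost every $W$. By Fubini's theorem, the limits below can be taken along sequences on which it holds. They follow from bounded convergence and are uniform in $q$, because the law of $A$ does not vary with $W$ and $Y_0$ takes finitely many values.

**Step 1: $\beta=\beta_0$.** Take $k=0$. Vary only the $m$-th coordinate $W_{1m}$ of $W_1$, so that $\beta_{0m}W_{1m}\to+\infty$. Then $\sum_{j:j_m=1}p_{j|l}\to1$ for each $l$ and $A$. The $m$-th coordinate of $e_{0l}$ is $(\beta_m-\beta_{0m})W_{1m}$ plus a constant, and its other coordinates are constant.

By (5), the terms with $j_m=0$ contribute $o(1)$ to $\mathbb E[\phi_\theta^0\mid X]$. The other terms eventually contribute an amount between two positive multiples of $e^{(\beta_m-\beta_{0m})W_{1m}}$. If $\beta_m\ne\beta_{0m}$, the left side of (2) therefore tends to $0$ or $\infty$. The right side is a constant in $(0,1)$, a contradiction.

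**Step 2: $\Gamma$ and the distribution.** By Step 1, $e_{kl}$ does not depend on $W$. Fix $k$ and $W_2$, and choose $W_1$ so that $(k-j)'z_{01}\to\infty$ for all $j\ne k$. This is possible because $k$ is a vertex of the convex hull of $\mathcal Y$. Then $p_{k|l}\to1$, and (2) and (5) give

$$
H_k(\Gamma k+z_2;F)=H_k(\Gamma_0k+z_{02};F_0). \tag{6}
$$

By continuity, (6) holds for all $W_2$. By Lemma 2, the law of $A+\Gamma k+R_2b$ under $F$ equals that of $A+\Gamma_0k+R_2b_0$ under $F_0$. The case $k=0$ is the claim about distributions. The other cases show that a probability law is unchanged by translation by $(\Gamma-\Gamma_0)k$, so this vector is zero. Since $\mathcal Y$ spans $\mathbb R^M$, we get $\Gamma=\Gamma_0$.

**Step 3: the remaining coefficients.** Now $e_{kl}=d:=(R_1-R_2)(b-b_0)$. Combining (2), (5) and (6),

$$
\sum_j\mathbb E[\pi_kp_{j|Y_0}\mid X]\,\big(e^{(j-k)'d}-1\big)=0\qquad\text{for all }k .
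$$

The weights are positive. If $k$ minimizes $k'd$, every term is nonnegative and hence zero. Thus $j'd$ is constant on $\mathcal Y$, and $d=0$. Under a common location normalization, Step 2 gives $R_2(b-b_0)=0$, and $R_1(b-b_0)=0$ follows. This proves (a).

In part (b), $\phi^0_{\theta_0}$ is a known function of the data. Let $F_*$ be the law of $A+R_2b_0$ given $R$. Then (2) and continuity reveal $H_0(\operatorname{diag}(\beta_0)W_2;F_*)$ on the support of $W_2$, and Lemma 2 determines $F_*$. ∎

## D Proof of Theorem 2

Let $\lambda$ be the product of Lebesgue measure for $W$ and the law of $R$. Give the set $\mathcal Q$ of initial conditions the weak\* topology of $L^\infty(\lambda\otimes da)^{|\mathcal Y|}$. It is closed and bounded, hence compact. The set

$$
\mathcal K=\big\{\kappa=(\vartheta_0,\vartheta,u,q):\ \vartheta_0,\vartheta\in\Theta,\ \|u\|=1,\ \vartheta-\vartheta_0=\|\vartheta-\vartheta_0\|u,\ q\in\mathcal Q\big\}
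$$

is then compact as well. For $\kappa\in\mathcal K$, put $\vartheta_t=\vartheta_0+t(\vartheta-\vartheta_0)$ and

$$
\rho_\kappa(x)=\int_0^1\mathbb E_{\vartheta_0,q}\big[\partial_\vartheta m_{\vartheta_t}\,u\mid X=x\big]\,dt .
$$

By Lemma 1,

$$
\mathbb E_{\vartheta_0,q}[m_\vartheta\mid X]=\|\vartheta-\vartheta_0\|\,\rho_\kappa(X). \tag{7}
$$

**Step 1: no $\rho_\kappa$ vanishes $\lambda$-almost everywhere.** Suppose that one does. If $\vartheta\ne\vartheta_0$, then (2) holds $\lambda$-almost everywhere. Appendix C gives $\beta=\beta_0$, $\Gamma=\Gamma_0$, $\Sigma=\Sigma_0$ and $R_t(b-b_0)=0$ for $t=1,2$. Assumption 3(ii) then gives $\vartheta=\vartheta_0$, a contradiction.

If $\vartheta=\vartheta_0$, use dots for derivatives in the direction $u$. Differentiating (5),

$$
\mathbb E\Big[\pi_k\sum_jp_{j|Y_0}(j-k)'\{\dot\Gamma(Y_0-k)+\dot z_1-\dot z_2\}\,\Big|\,X\Big]=\dot H_k, \tag{8}
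$$

where $\dot H_k$ is the derivative of the right side of (2) and does not depend on $W_1$. For $k=0$ and $\beta_{0m}W_{1m}\to\infty$, the left side equals $\dot\beta_mW_{1m}(H_0+o(1))+O(1)$ with $H_0>0$. Hence $\dot\beta=0$.

The term in braces in (8) is now free of $W$. Letting $p_{k|l}\to1$ gives $\dot H_k=0$ for all $W_2$. But $\dot H_k=H_k(\Gamma_0k+z_{02};\sigma)$, where $\sigma$ is the derivative of the normal law when its mean moves by $\dot\Gamma k+R_2\dot b$ and its variance by $\dot\Sigma$. Lemma 2 gives $\sigma=0$ for every $k$. Therefore $\dot\Sigma=0$, $R_2\dot b=0$ and $\dot\Gamma=0$.

Finally, take $k$ in (8) to minimize $k'R_1\dot b$. All terms are then nonnegative, which forces $R_1\dot b=0$. Thus $u=0$, a contradiction.

**Step 2: finitely many instruments suffice.** We can write $\rho_\kappa(x)=\sum_l\int q(l\mid x,a)\,\omega_l(x,a)\,da$, where $\omega_l$ includes the normal density and does not involve $q$. As an element of $L^1(da)$, $\omega_l(x,\cdot)$ is continuous in $(\vartheta_0,\vartheta,u)$, uniformly over bounded sets of $x$. Consequently $\kappa\mapsto\int h\rho_\kappa\,d\lambda$ is continuous for every $h\in L^1(\lambda)$ with bounded support.

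By Step 1, each $\kappa$ has such an $h$ for which the integral is nonzero, and it stays nonzero on a neighborhood of $\kappa$. Finitely many of these neighborhoods cover $\mathcal K$. Hence there is an $L$ such that no $\rho_\kappa$ vanishes almost everywhere on $\{\|W\|_\infty\le L\}$.

Now fix a distribution of $X$ as in the theorem. A compactly supported signed measure is determined by its moments. So for each $\kappa$ there is a $J$ with $\mathbb E[g(X)\otimes\rho_\kappa(X)]\ne0$. This expectation is continuous in $\kappa$, and by compactness one $J$ works for all $\kappa$. By (7), for this and every larger $J$ there is $c>0$ such that

$$
\big\|\mathbb E_{\vartheta_0,q}[g(X)\otimes m_\vartheta]\big\|\ge c\,\|\vartheta-\vartheta_0\|\qquad\text{for all }\vartheta,\ \vartheta_0,\ q. \tag{9}
$$

The case $\vartheta=\vartheta_0$ of the same argument shows that the Jacobian has full column rank.

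**Step 3: the rate.** Let $U_N$ be the supremum over $\vartheta$ of the distance between the sample and population moments. The functions $g\otimes m_\vartheta$ are uniformly bounded and uniformly Lipschitz in $\vartheta$. Hence $\mathbb E[U_N^2]\le C/N$ under every distribution (van der Vaart and Wellner, 1996, Theorem 2.14.1).

The sample moment has norm at most $U_N$ at $\vartheta_0$, and therefore also at $\hat\vartheta$. By (9), $c\|\hat\vartheta-\vartheta_0\|\le2U_N$, which is the stated bound. The moments are bounded and smooth and the Jacobian has full rank, so asymptotic normality follows from Newey and McFadden (1994, Theorem 3.4). ∎

## E Proof of Theorem 3

**(a)** Put $c_t=e^{z_{0t}}$, $u=e^A$ and $v=e^{A+B}$. The probability of leaving state 0 in period $t$ is $\alpha_t=c_tu/(1+c_tu)$, and that of leaving state 1 is $\tau_t=1/(1+c_tv)$. The claim is that the mean equals $\alpha_3\tau_2$. Given $Y_0=0$, it is

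$$
\alpha_1\tau_2\,\frac{c_3/c_1+c_3u}{1+c_3u}=\alpha_3\tau_2 .
$$

Given $Y_0=1$, it is

$$
\tau_1\big[\alpha_2+(1-c_2/c_3)(1-\alpha_2)\alpha_3\big]+(1-c_2/c_1)(1-\tau_1)\tau_2\alpha_3 .
$$

Clearing denominators shows that the bracket equals $\alpha_3$ and that $\tau_1+(1-c_2/c_1)(1-\tau_1)\tau_2=\tau_2$. These are the partial fraction identities used by Dano (2023), and they give the claim.

**(b)** Let $h_0(X)=\mathbb E[\alpha_3\tau_2\mid X]$. Consider a second structure, with parameter $\theta$, that generates the same data, and let $h(X)$ be its counterpart of $h_0$. Neither function depends on $W_1$, and by (a),

$$
\mathbb E[\psi_\theta\mid X]=h(X). \tag{10}
$$

Since $P(Y_1=1\mid X)\to1$ as $\beta_0W_1\to\infty$, the coefficient $\beta$ has the sign of $\beta_0$. In this limit $\psi_\theta-(1-Y_2)Y_3$ tends to zero in mean, and $\mathbb E[(1-Y_2)Y_3\mid X]\to h_0$. Hence $h=h_0$, and so $\mathbb E[\psi_\theta-\psi_{\theta_0}\mid X]=0$.

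Recall that $d_t=z_t-z_{0t}$. Where $d_3>d_1>d_2$, each of the three parameter-dependent coefficients of $\psi_\theta$ exceeds its value at $\theta_0$. Under either initial state, at least one of the corresponding histories has positive probability. The conditional mean of $\psi_\theta-\psi_{\theta_0}$ is therefore positive there. If $\beta\ne\beta_0$, these inequalities hold on a nonempty open set of $W$, a contradiction. Thus $\beta=\beta_0$.

Apply Lemma 2 to $h=h_0$, with $\mathcal Y=\{0,1\}^2$ and $k=(1,0)$. This identifies the law of $(A+R_3b_0,\ A+B+R_2b_0)$ given $R$. The limit of $P(Y_2=1\mid X)$ as $\beta_0W_1\to-\infty$ identifies the law of $A+R_2b_0$, again by Lemma 2. Comparing locations identifies $(R_3-R_2)b_0$, and the claim follows.

**(c)** Only Step 1 of Appendix D needs a new argument. The sign of $\beta$ is constant on $\Theta$. If $\vartheta\ne\vartheta_0$ and $\rho_\kappa=0$, then (10) holds. As in (b), $\beta=\beta_0$ and the law of $(A+R_3b,\ A+B+R_2b)$ is the true one. The mean of its first coordinate gives $R_3(b-b_0)=0$. Hence $b=b_0$, and then $\vartheta=\vartheta_0$, a contradiction.

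If $\vartheta=\vartheta_0$ and $\rho_\kappa=0$, then $\mathbb E[\dot\psi\mid X]=\dot h$. The left side tends to zero as $\beta_0W_1\to\infty$, while the right side does not depend on $W_1$. Both are therefore zero. The left side is positive where $\dot z_3>\dot z_1>\dot z_2$, so $\dot\beta=0$. Lemma 2 applied to $\dot h=0$ shows that the mean and variance of $(A+R_3b,\ A+B+R_2b)$ have zero derivative. This forces $u=0$, a contradiction. ∎

## F Invariant functions for the other links

Write $\eta=(\gamma,z_1,\ldots,z_T)$. In model (4), let

$$
D_f(a;\eta)=\mathbb E[f\mid Y_0=1,A=a]-\mathbb E[f\mid Y_0=0,A=a],
$$

so that $f$ is invariant at $\eta$ if and only if $D_f\equiv0$.

**Lemma 3.** *Suppose that the $3^T$ products $\prod_{t=1}^Tg_t(a)$, with $g_t(a)\in\{1,\,G(a+z_t),\,G(a+z_t+\gamma)\}$, are linearly independent. Then every invariant function is constant.*

*Proof.* $D_f$ is a polynomial in the $2T$ transition probabilities, and each of its monomials contains at most one probability from each period. If $D_f\equiv0$, the hypothesis implies that this polynomial is zero. We may therefore evaluate it at deterministic transition rules.

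This gives $f(0,y)=f(1,y')$ whenever the paths $(0,y)$ and $(1,y')$ stay together after they first meet. Taking $y'=y$ shows that $f$ does not depend on $Y_0$. Taking $y'$ to differ from $y$ in exactly periods $1,\ldots,t$ shows that $f$ is unchanged when an initial segment is flipped. Such flips connect all of $\{0,1\}^T$. ∎

Let $\mathbb K$ be the field of functions generated by the rational functions of $a$ and the exponentials $e^{-ka^2/2+ca}$, with $(k,c)\in\mathbb Z\times\mathbb R$. It is closed under differentiation.

**Lemma 4.** *For distinct reals $c_1,\ldots,c_n$, the functions $\Phi_i(a)=\Phi(a+c_i)$ are algebraically independent over $\mathbb K$.*

*Proof.* The first part of the argument is due to Ostrowski (1946). Suppose that $P(\Phi_1,\ldots,\Phi_n)=0$ for a nonzero polynomial $P$ over $\mathbb K$. Choose $P$ with the smallest leading monomial in a graded order, and with leading coefficient one. Its degree $d$ is at least one.

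Differentiating the relation gives a polynomial relation with only smaller monomials, so that polynomial is zero. Its terms of degree $d$ show that the degree-$d$ coefficients of $P$ are constants. Let $w\in\mathbb K$ be the coefficient in $P$ of a monomial of degree $d-1$ that divides the leading monomial. The terms of degree $d-1$ show that $w'=\sum_i\lambda_i\Phi_i'$, for constants $\lambda_i$ that are not all zero.

Distinct exponentials $e^{-ka^2/2+ca}$ are linearly independent over $\mathbb R(a)$, as a comparison of growth rates shows. So $\mathbb K$ embeds in the field of formal Hahn series in these exponentials, with coefficients in $\mathbb R(a)$ and exponents $(k,c)$ ordered lexicographically. Differentiation acts term by term.

Choose $i$ with $\lambda_i\ne0$, and let $r\in\mathbb R(a)$ be the coefficient of $e^{-a^2/2-c_ia}$ in the series for $w$. Then $r'-(a+c_i)r$ is a nonzero constant. This is impossible. A pole of $r$ would produce a pole of higher order, and a nonzero polynomial $r$ would produce a polynomial of positive degree. ∎

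**Lemma 5.** *Let $\gamma\ne0$. For the normal and Student links, the hypothesis of Lemma 3 holds whenever the $2T$ numbers $z_t,\ z_t+\gamma$ are distinct. For the complementary log-log link, it holds for almost every $z$.*

*Proof.* The normal case follows from Lemma 4.

Consider a Student link with $m$ degrees of freedom. Its density is singular only at $\pm i\sqrt m$, and analytic continuation around $i\sqrt m$ changes $G$. Indeed, if $(m+1)/2$ is not an integer, the density itself changes. Otherwise the density is rational, and its residue there is nonzero because it integrates to one.

Take a relation $P_0+P_1G(a+c)=0$, where $P_0$ and $P_1$ are multilinear in the other shifts of $G$. Continue it along a thin vertical loop from the real axis around $-c+i\sqrt m$. The other shifts return unchanged, so $P_1$ vanishes as a function of $a$, and then so does $P_0$. Induction on the number of shifts gives the result.

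For $G(a)=1-\exp(-e^a)$, the products span the same space as the $3^T$ functions $\exp(-e^a\sum_tn_te^{z_t})$ with $n_t\in\{0,1,e^\gamma\}$. For almost every $z$ the sums $\sum_tn_te^{z_t}$ are distinct, so these functions are linearly independent. ∎

## G Proof of Theorem 4

Each link considered, as well as the logistic link, has a positive density and a characteristic function without zeros. Each also extends to a bounded holomorphic function on a horizontal strip.

Choose $f=(f_1,\ldots,f_n)'$, with $n=2^{T+1}-1$, so that $1,f_1,\ldots,f_n$ is a basis of the functions of $(Y_0,\ldots,Y_T)$. Let $\bar Q_\gamma(a)$ be the average of $Q_\gamma(a,\zeta)$ over $\zeta\in\mathcal Z$. Define the real analytic functions

$$
e(\eta,\zeta)=\int D_f(a;\eta)\{Q_\gamma(a,\zeta)-\bar Q_\gamma(a)\}\,dF(a),\qquad\Omega(\eta)=\int_{\mathcal Z}e\,e'\,d\zeta,\qquad\Delta(\eta)=\det\Omega(\eta).
$$

**Step 1: $\Delta(\eta)>0$ if the entries of $D_f(\cdot\,;\eta)$ are linearly independent.** Suppose that $v'\Omega v=0$ and put $D=v'D_f$. Then $\int D(a)Q_\gamma(a,\zeta)\,dF(a)$ is constant on $\mathcal Z$, and by analyticity on all of $\mathbb R^S$.

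Send every presample index except the last to $-\infty$. It follows that $\int D(a)G(a+t)\,dF(a)$ is constant in $t$. Differentiating and taking Fourier transforms gives $D=0$ $F$-almost everywhere. Since $D$ is analytic and the support of $F$ has an accumulation point, $D\equiv0$. Hence $v=0$.

The entries of $D_f$ are independent exactly when every invariant function is constant. By Lemmas 3 and 5, $\Delta(\gamma_0,\cdot)$ is therefore not identically zero.

**Step 2: offsetting a change in $\theta$.** Let $\theta_\varepsilon=\theta_0+\varepsilon u$ with $\|u\|=1$, and let $\eta_\varepsilon(x)$ be the corresponding value of $\eta$. Put

$$
r_\varepsilon(x)=\mathbb E_{\theta_0,\mu_0}[f\mid X=x]-\mathbb E_{\theta_\varepsilon,\mu_0}[f\mid X=x].
$$

By Assumption 4, $r_\varepsilon$ and its derivatives up to order $s$ are uniformly $O(\varepsilon)$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $\tau\in(0,1]$, set $\chi_\varepsilon(x)=\chi(\Delta(\eta_\varepsilon(x))/\tau)$ and

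$$
\mu_\varepsilon(\zeta\mid x)=\mu_0(\zeta\mid x)+\mathbb 1\{\zeta\in\mathcal Z\}\,\chi_\varepsilon(x)\,e(\eta_\varepsilon(x),\zeta)'\,\Omega(\eta_\varepsilon(x))^{-1}r_\varepsilon(x). \tag{11}
$$

The added term integrates to zero in $\zeta$. Since $\Omega^{-1}=\operatorname{adj}(\Omega)/\Delta$, this term and its $x$-derivatives up to order $s$ are bounded by $C\varepsilon\tau^{-s-1}$. Take $\tau=C_1\varepsilon^{1/(s+1)}$ with $C_1$ large. For small $\varepsilon$, $\mu_\varepsilon$ is then a density and $\|\mu_\varepsilon-\mu_0\|_s\le\delta$.

The mean of $f$ depends on $\mu$ only through the term $\iint D_f\,Q_\gamma\,\mu\,d\zeta\,dF$. By the definition of $\Omega$, the added term in (11) raises this mean by $\chi_\varepsilon r_\varepsilon$. Hence

$$
\mathbb E_{\theta_\varepsilon,\mu_\varepsilon}[f\mid X]-\mathbb E_{\theta_0,\mu_0}[f\mid X]=-(1-\chi_\varepsilon(X))\,r_\varepsilon(X).
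$$

The two conditional distributions of the outcomes thus coincide where $\chi_\varepsilon=1$ and differ by $O(\varepsilon)$ elsewhere. The true conditional probabilities are bounded away from zero. The Kullback–Leibler divergence between the two laws of one observation therefore satisfies

$$
\mathrm{KL}\le C\varepsilon^2P(\chi_\varepsilon(X)<1)\le C\varepsilon^2P\big(\Delta(\eta_0(X))\le C\tau\big). \tag{12}
$$

**Step 3: proof of (c).** By Lemmas 3 and 5 and Step 1, $\Delta(\eta_0(x))$ is positive on the compact support of $X$. For small $\varepsilon$, the right side of (12) is zero for every direction $u$.

**Step 4: proof of (a).** A real analytic function on $\mathbb R^T$ that is not identically zero has, at each point, a nonzero directional derivative of some finite order. On a compact set, its sublevel set $\{|\Delta|\le\tau\}$ consequently has Lebesgue measure at most $C\tau^\alpha$ for some $\alpha>0$ (see Carbery, Christ and Wright, 1999). The indices have a bounded density, so (12) gives $\mathrm{KL}\le C\varepsilon^{2+\nu}$ with $\nu=\alpha/(s+1)$.

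Let $u$ be the $j$-th coordinate vector and $\varepsilon=2cN^{-1/(2+\nu)}$. For small $c$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $1/2$. The two values of $\theta_j$ are $\varepsilon$ apart. Any estimator therefore errs by at least $\varepsilon/2$, with probability at least $1/4$, under one of the two laws.

**Step 5: proof of (b).** Write $x_l=\Phi(a+z_1+\gamma l)$ and $y_l=\Phi(a+z_2+\gamma l)$. With $f_*$ as in Remark 2, take $f$ to consist of

$$
Y_0,\quad -(1-Y_0)Y_1,\quad Y_0Y_1,\quad -(1-Y_0)(1-Y_1)Y_2,\quad -(1-Y_0)Y_1Y_2,\quad Y_0Y_1Y_2,\quad \frac{f_*}{z_2-z_1}.
$$

The entries of $D_f$ are

$$
1,\quad x_0,\quad x_1,\quad(1-x_0)y_0,\quad x_0y_1,\quad x_1y_1,\quad\frac{(y_0-x_0)(1-x_1)+x_0(y_1-x_1)}{z_2-z_1}.
$$

The last entry extends to a bounded analytic function at $z_1=z_2$. For $\gamma\ne0$, these seven functions are linearly independent at every $z$:

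- If $z_2-z_1\notin\{0,\pm\gamma\}$, this follows from Lemmas 3 and 5.
- If $z_2-z_1=\gamma$, then $y_0=x_1$. The functions span the same space as $1,\ x_0,\ x_1,\ x_0x_1,\ x_0y_1,\ x_1y_1,\ x_1^2$, which are independent by Lemma 4.
- If $z_2-z_1=-\gamma$, then $y_1=x_0$. They span the same space as $1,\ x_0,\ x_1,\ (1-x_0)y_0,\ x_0^2,\ x_0x_1,\ (1-x_1)y_0$, which are independent by Lemma 4.
- If $z_1=z_2$, the first six span the real polynomials of degree at most two in $(x_0,x_1)$. The seventh is $\Phi'(a+z_1)(1-x_1)+\Phi'(a+z_1+\gamma)x_0$. Its coefficients in $\mathbb K$ are not constant, so by Lemma 4 it lies outside that span.

By Step 1 and continuity, $\Omega^{-1}$ is bounded on compact sets with $\gamma\neq0$. At each $x$, use the basis above with $z$ evaluated at $\theta_\varepsilon$, and replace $\chi_\varepsilon$ in (11) by $\mathbb 1\{|z_2-z_1|\ge C_1\varepsilon\}$. On this set $\|r_\varepsilon\|\le C(\varepsilon+1/C_1)$. For large $C_1$ and small $\varepsilon$, $\mu_\varepsilon$ is therefore a density with $\|\mu_\varepsilon-\mu_0\|_0\le\delta$.

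The complementary set has probability $O(\varepsilon)$, and on it the outcome probabilities differ by $O(\varepsilon)$. Hence $\mathrm{KL}\le C\varepsilon^3$, and the argument of Step 4 applies with $\nu=1$. ∎
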